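# Compound Decision Rules for False Discovery Proportion Control Under Arbitrarily Dependent Noise: The Limits of p Values and z Values

Claude

*Autonomous unpublished manuscript*

We study $m$ tests of normal means. The effects are iid, a majority of them are zero, and they are independent of a noise vector whose coordinates are standard normal but arbitrarily dependent. A rule must keep the false discovery proportion below $\alpha$ with asymptotic probability at least $1-\gamma$, uniformly over this model. We ask how much power it can retain when the noise happens to be independent. For bounded effects and small $\gamma$, a rule based on two-sided p values cannot reliably outdo the Benjamini–Hochberg procedure run at a level of order $\gamma$. If its error probability vanishes, it rejects only $o(m)$ hypotheses. Signed z values escape this barrier. We give an explicit rule whose error probability vanishes uniformly and which, for a fixed effect distribution and independent or weakly dependent noise, asymptotically coincides with the oracle of Sun and Cai. We also determine the price of this protection. When the nonnull effects have a log-Lipschitz density, the loss of true discoveries per hypothesis can be made $O\{(\log\log m)^{-1/2+\eta}\}$ for any $\eta>0$, and no valid rule makes it $o\{(\log\log m)^{-1/2}\}$.

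KEY WORDS: Arbitrary dependence; Compound decision rule; False discovery proportion; Hardy's uncertainty principle; Local false discovery rate; Optimal rate.

## 1. INTRODUCTION

When thousands of hypotheses are tested together, it is customary to reduce each test statistic to a two-sided p value. Sun and Cai (2007) showed that this reduction is wasteful. Their oracle ranks the signed z values by the local false discovery rate (Lfdr), and it dominates the best p value threshold. They concluded that p values are the wrong starting point for large-scale testing. The gain that they exhibited is limited, however, and it disappears when the alternative is symmetric. Their theory also assumes independence, and dependence is the first of the open problems that they list.

Let $R$ be the number of rejections, of which $N_{10}$ are false and $N_{11}$ are true. The false discovery proportion is $\mathrm{FDP}=N_{10}/(R\vee1)$, and its mean is the false discovery rate (FDR). Under dependence the FDP can be far from its mean (Efron 2007), so one would like to control the FDP itself. Standard procedures that are valid under arbitrary dependence pay by testing at a much smaller level (Benjamini and Yekutieli 2001; Lehmann and Romano 2005). Procedures with asymptotically exact levels typically assume that the dependence is weak or known (Storey, Taylor, and Siegmund 2004; Xie, Cai, Maris, and Li 2011; Fan, Han, and Gu 2012).

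In this article we show that, when the dependence is unknown, the choice between p values and z values can decide whether any nonvanishing fraction of the signals is found. We work in the normal location model, with iid effects that are independent of the noise and a null proportion bounded away from $1/2$ from above. We require $P(\mathrm{FDP}>\alpha)\le\gamma+o(1)$ uniformly over all joint distributions of the noise with standard normal margins. There are three main results.

1. *A barrier for p values.* Suppose that the true effects are bounded and that the noise is in fact independent. For small $\gamma$, the best rule based on two-sided p values behaves like the procedure of Benjamini and Hochberg (1995), designated BH, run at a level of order $\gamma$ instead of $\alpha$. With $\gamma=0$ it rejects $o(m)$ hypotheses. This is so even if the rule is told the effect distribution, and even if that distribution is symmetric (Theorem 1).

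2. *No first-order barrier for z values.* An explicit z value rule meets the requirement with $\gamma=0$. For every fixed effect distribution and weakly dependent noise, it agrees with the Lfdr oracle on all but $o(m)$ hypotheses (Theorems 3 and 4).

3. *The second-order price.* For nonnull effects with a log-Lipschitz density, the best attainable loss relative to the oracle is of order $(\log\log m)^{-1/2}$, up to an arbitrarily small change in the exponent (Theorems 4 and 5). If independence is known, a loss of order $(\log m)^{-1/2}$ is attainable.

A weaker separation holds for the FDR. No p value rule can control it uniformly while always matching the p value oracle under independence (Theorem 2).

The reason for the difference is that the z values can be used to check the realized distribution of the noise. Normal margins limit the tails of that distribution, and the observed characteristic function limits its Fourier transform. A form of Hardy's uncertainty principle then forces it to be nearly normal. Discarding the signs destroys the second of these two constraints.

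Section 2 sets up the problem. Section 3 treats p value rules, and Section 4 treats z value rules and relates the results to earlier work. Section 5 discusses limitations and open problems. The proofs are in the Appendix.

## 2. COMPOUND DECISION PROBLEM WITH DEPENDENT NOISE

Fix $\alpha\in(0,1/2]$ and $\pi_*\in(1/2,1)$. We observe
$$Z_i=\mu_i+\xi_i,\qquad i=1,\dots,m, \tag{1}$$
and test the hypotheses $\mu_i=0$. Let $\mathcal M_m$ be the set of all distributions of $(\mu,\xi)$ with the following properties.

- The effects $\mu_i$ are iid from some $G$ with $\pi_0=G(\{0\})\ge\pi_*$.
- The noise vector $\xi$ is independent of $\mu$.
- Each $\xi_i$ is $N(0,1)$.

Nothing else is assumed about the joint distribution of $\xi$. In particular, it need not be Gaussian. We write $P_G$ for the member of $\mathcal M_m$ with effect distribution $G$ and independent noise, and put $p=1-\pi_0$. The standard normal density and distribution are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$.

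A decision rule, possibly randomized, is *$\gamma$-valid* if
$$\limsup_{m\to\infty}\ \sup_{P\in\mathcal M_m}P(\mathrm{FDP}>\alpha)\le\gamma. \tag{2}$$
A $0$-valid rule also controls the FDR at level $\alpha+o(1)$, uniformly over $\mathcal M_m$. A *p value rule* is one that depends on the data only through $|Z_1|,\dots,|Z_m|$.

The benchmark is the oracle of Sun and Cai (2007). Suppose that $p>0$. Let $F$ be the distribution with density $f=G*\phi$, and let $\mathrm{Lfdr}=\pi_0\phi/f$. Call the complement of an open interval a *two-tailed set*. The function
$$1/\mathrm{Lfdr}(z)=\pi_0^{-1}\int e^{\mu z-\mu^2/2}\,dG(\mu)$$
is strictly convex and unbounded. Hence $A_\lambda=\{\mathrm{Lfdr}\le\lambda\}$ is two-tailed, and $F(A_\lambda)$ is continuous in $\lambda$. There is a unique $\lambda_{OR}\in(\alpha,1)$ such that $A_{OR}=A_{\lambda_{OR}}$ satisfies
$$\pi_0\Phi(A_{OR})=\alpha F(A_{OR}).$$
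The oracle rejects when $Z_i\in A_{OR}$. With $r_{OR}=F(A_{OR})>0$, it makes about $m(1-\alpha)r_{OR}$ true discoveries. Under $P_G$ it is asymptotically optimal among all rules that keep the FDP below $\alpha$ with high probability (Nie and Wu 2023, thm. 2).

Our lower bounds use a standard mixing device.

**Lemma 1.** Let $\tilde G(\{0\})\ge\pi_*$, and let $\nu$ be a probability density with $\varrho\nu\le\phi$ for some $\varrho\in(0,1)$. Let $\tilde P$ be the distribution under which the $\mu_i$ are iid $\tilde G$ and, independently, the $\xi_i$ are iid $\nu$. Then some $P\in\mathcal M_m$ satisfies $P\ge\varrho\tilde P$.

To see this, draw the whole noise vector iid from $\nu$ with probability $\varrho$, and otherwise draw it iid from $(\phi-\varrho\nu)/(1-\varrho)$.

## 3. PROCEDURES BASED ON p VALUES

### 3.1 Control of the FDP

For $G\ne\delta_0$, the ratio $P_G(|Z_1|>c)/\{2\bar\Phi(c)\}$ increases strictly from 1 to $\infty$ on $c\ge0$. For $0<q<1$, let $c_q$ be the point at which it equals $1/q$, and put
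$$r(q)=P_G(|Z_1|>c_q).$$
This is the limiting fraction of hypotheses rejected by BH at level $q$ (Genovese and Wasserman 2002). It tends to 0 with $q$.

**Theorem 1 (The p value barrier).** Let $G$ have bounded support and $\pi_*\le\pi_0<1$.

(a) There is $q_0=q_0(G,\alpha,\pi_*)>0$ such that every $\gamma$-valid p value rule satisfies
$$\limsup_{m\to\infty}P_G\{R\ge m\,r(q)\}\le 3\gamma/q,\qquad 0<q\le q_0. \tag{3}$$
In particular, every $0$-valid p value rule has $R/m\to0$ in $P_G$-probability.

(b) If $0<\gamma<1$ and $q<\alpha\gamma$, then some $\gamma$-valid p value rule has $R/m\to r(q)$ in $P_G$-probability.

The rules in both parts may depend on $G$. Part (b) is simply Markov's inequality. Part (a) says that, for small $\gamma$, the model structure and all $m$ p values together improve on Markov's inequality by at most a constant factor in the level.

The proof constructs a second explanation of the data. In it, nearly all hypotheses are null, the noise is negative, and a few large positive effects are present. The p values have exactly the same joint distribution as under $P_G$.

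**Example 1.** Sun and Cai (2007) consider the mixture $.8N(0,1)+p_1N(-3,1)+(.2-p_1)N(3,1)$. At $p_1=.1$ their p value and z value oracles coincide. Take $\pi_*\le.8$. For every $p_1$, including $.1$, a $0$-valid p value rule finds a vanishing fraction of the signals, whereas the $0$-valid rule of Section 4 attains the oracle.

### 3.2 Control of the FDR

The p value oracle of Genovese and Wasserman (2002) rejects when $|Z_i|>c_{\alpha/\pi_0}$. It cannot be attained uniformly even if only the mean of the FDP is to be controlled and $\pi_0$ is known.

**Theorem 2.** There are effect distributions $G_+$ and $G_-$, with a common null proportion $\pi_0\ge\pi_*$, that have the following property. If a p value rule agrees with the p value oracle on all but $o_P(m)$ hypotheses under both $P_{G_+}$ and $P_{G_-}$, then
$$\liminf_{m\to\infty}\sup_{P\in\mathcal M_m}\mathrm{FDR}>\alpha.$$

## 4. ADAPTIVE PROCEDURES BASED ON z VALUES

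### 4.1 The Procedure

For $m\ge16$ put
$$L=(\log\log m)^{1/2},\qquad T=(\log m)^{1/4},\qquad N=\lceil Te^{T^2/2}\rceil .$$
Choose an integer $d\ge1$ and a margin $\delta=\delta_m$ with
$$L^{-1+1/(2d)}\le\delta\le1. \tag{4}$$
Define $k$ by
$$\int k(t)e^{itu}\,dt=K(u),\qquad K(u)=\frac1{1+u^{2d}}.$$
The function $k$ is real and even, and it decays exponentially. Let $F_m$ be the empirical distribution of the z values, and let $\psi_m(t)=m^{-1}\sum_je^{itZ_j}$.

*Step 1 (check).* Let $\mathcal E$ be the event that
$$|\psi_m(t)|\le2e^{-t^2/2}\qquad\text{for }t=0,\ T/N,\ 2T/N,\dots,\ T.$$
If $\mathcal E$ fails, reject nothing.

*Step 2 (null proportion).* Compute
$$\hat\pi_0=\max\Big\{0,\ \int_{-T}^T\delta k(\delta t)\,e^{t^2/2}\psi_m(t)\,dt\Big\}.$$

*Step 3 (rejection region).* Among the two-tailed sets $A$ that satisfy
$$\hat\pi_0\Phi(A)+\delta\le\alpha F_m(A), \tag{5}$$
choose one, $\hat A$, that maximizes $F_m(A)$, and reject when $Z_i\in\hat A$. If there is none, reject nothing.

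Only endpoints at the data points or at $\pm\infty$ need be examined. The procedure does not use $\pi_*$.

### 4.2 Validity and Attainment

Let $\nu_m$ be the empirical distribution of the unobserved noise $\xi_1,\dots,\xi_m$, and let $\|\cdot\|_\infty$ denote the Kolmogorov distance. The key fact is that the check is unlikely to be passed unless $\nu_m$ is close to normal.

**Proposition 1.** There is a constant $C$, depending only on $\pi_*$, such that
$$\sup_{P\in\mathcal M_m}E\big(1_{\mathcal E}\,\|\nu_m-\Phi\|_\infty\big)\le C/L.$$

**Theorem 3 (Uniform validity).** Under (4), the procedure satisfies
$$\sup_{P\in\mathcal M_m}P(\mathrm{FDP}>\alpha)\le\frac{C}{\delta L},$$
where $C$ depends only on $d$ and $\pi_*$. In particular, it is $0$-valid.

We call the noise *weakly dependent* if there is $c>0$ such that, for all large $m$ and all measurable $h$ with $|h|\le1$,
$$\operatorname{var}\Big\{m^{-1}\sum_ih(\xi_i)\Big\}\le m^{-c}.$$
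This covers independent noise. It also covers jointly Gaussian noise whose average absolute correlation is at most $m^{-c}$.

**Theorem 4 (Attainment of the oracle).** Fix $G$ with $\pi_*\le\pi_0<1$, and let the noise be weakly dependent. Suppose that (4) holds and $\delta\to0$.

(a) The procedure agrees with the z value oracle on all but $o_P(m)$ hypotheses.

(b) Suppose also that $G(0<|\mu|\le s)\le Ms$ for some $M$ and all $s>0$. Then there is a constant $C$ such that
$$P\{N_{11}/m\ge(1-\alpha)r_{OR}-C\delta\}\to1.$$

The smallest margin allowed by (4) gives a loss of order $(\log\log m)^{-1/2+1/(4d)}$, and $d$ is arbitrary.

### 4.3 The Price of Unknown Dependence

The exponent $1/2$ cannot be improved by any rule.

**Theorem 5 (Lower bound).** Let $G=\pi_0\delta_0+pH$, where $\pi_*\le\pi_0<1$ and $H$ has a positive density $h$ with $\log h$ Lipschitz. There is $c=c(G,\alpha)>0$ such that, for every $\gamma<1$, every $\gamma$-valid rule satisfies
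$$\liminf_{m\to\infty}P_G\Big\{\frac{N_{11}}m\le(1-\alpha)r_{OR}-\frac{c}{\sqrt{\log\log m}}\Big\}\ge1-\gamma .$$

The Laplace, logistic, and Student densities satisfy the condition. Any such $h$ is bounded, so Theorem 4(b) applies to the same distributions. The lower bound holds at each fixed $G$, even for rules designed for that $G$.

**Remark 1.** If independence is known, omit Step 1 and use the margin $m^{-1/5}$. In Step 2 use the kernel $S^{-1}(1-|t|/S)$ on $[-S,S]$, where $S^2=(\log m)/2$. Under the condition of Theorem 4(b), the resulting integral has mean between $\pi_0$ and $\pi_0+O(1/S)$ and standard deviation at most $m^{-1/4}$. The proof of Theorem 4 then gives a loss of order $(\log m)^{-1/2}$. Unknown dependence thus costs one more logarithm.

**Remark 2.** Some restriction on how the effects relate to the noise is needed. Suppose that we required only that each $\xi_i$ be $N(0,1)$ given $\mu$. Let $G$ be supported in $[-b,b]$, and take $B>b>0$. Draw the $Z_i$ iid from $f$, and set $\mu_i=b\operatorname{sgn}(Z_i)1\{|Z_i|>B\}$. Given $\mu$, each $Z_i-\mu_i$ has a density bounded by a multiple of $\phi$, so the mixing in Lemma 1 can be done conditionally on $\mu$. The nonnull proportion in this explanation tends to 0 as $B\to\infty$. Hence every $0$-valid rule, including every z value rule, would have $R/m\to0$ under $P_G$.

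**Remark 3.** Making no rejections under strong dependence can be unavoidable. Let the effects be bounded, and let the noise be Gaussian with equal correlations $\rho\in(0,1)$ and common factor $W$. Given $|W|\le w$, each $Z_i$ has a density bounded by a multiple of $\phi$. By the same mixing, this conditional distribution of $Z$ can arise with fixed positive probability when all hypotheses are null. Since $w$ is arbitrary, every $0$-valid rule has $P(R>0)\to0$.

### 4.4 Connection to Earlier Work

The realized noise distribution was studied by Efron (2007). Schwartzman (2010) and Sun and Stephens (2018) observed that correlation and signal distort the histogram of z values in different ways. Sun and Stephens fit the two jointly, and Sun (2026) expressed the FDP of BH through the realized noise. Proposition 1 makes their observation into a uniform bound that needs no joint normality.

Step 2 is a Fourier estimator in the manner of Jin and Cai (2007), whose rates under independence were studied by Cai and Jin (2010). The flat, strictly positive function $K$ is chosen to keep it conservative under dependence. Lemma A.1 adapts the Phragmén–Lindelöf proof of the theorem of Hardy (1933) to a bounded range of frequencies.

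The sharpness results of Lehmann and Romano (2005) and Guo and Rao (2008) concern particular stepwise procedures and leave the nonnull p values unrestricted. Theorem 1 covers all p value rules within a structured model. The e-value methods of Wang and Ramdas (2022) and Xu et al. (2025) control the FDR under arbitrary dependence without using the independence of effects and noise. Dobriban (2026), Lei (2026), and Wei (2026) study the FDR of BH when the noise is jointly Gaussian. Our least favorable noise distributions are not jointly Gaussian, and we make no lower-bound claim for that smaller model.

## 5. DISCUSSION

Sun and Cai (2007) argued for z values because they give a better ranking. The results here give a second reason, which does not depend on asymmetry. In model (1), with a majority of nulls, the z values can verify that the usual error calculation applies to the data at hand. For bounded effects, the two-sided p values cannot do so.

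The results are asymptotic. The constant in Theorem 3 is very large, and we do not propose the procedure for routine use. Theorem 5 shows that slow convergence is intrinsic for log-Lipschitz alternatives. Faster rates may be possible for finite mixtures such as that of Example 1.

Several questions remain. A factor $(\log\log m)^{\eta}$ separates Theorems 4 and 5. Our upper bound uses $\pi_*>1/2$ to keep the characteristic function of $G$ away from zero, and we do not know the rate without this condition. Finally, the power results fix $G$, so they say nothing about sparse sequences in which $p\to0$.

## APPENDIX: PROOFS

The letter $C$ denotes constants that do not depend on $m$ and may change from line to line.

### Proof of Theorem 1

*Part (b).* Reject $\{i:|Z_i|>c_q\}$ if this set has at least $2m\bar\Phi(c_q)/(\alpha\gamma)$ elements, and otherwise reject nothing. If $\mathrm{FDP}>\alpha$, then more than $2m\bar\Phi(c_q)/\gamma$ of the $|\xi_i|$ exceed $c_q$. By Markov's inequality this has probability at most $\gamma$. Since $r(q)=2\bar\Phi(c_q)/q$ and $q<\alpha\gamma$, the size condition holds with $P_G$-probability tending to 1.

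*Part (a).* Let $G$ be supported in $[-b,b]$. The density of $|Z_1|$ on $[0,\infty)$ is
$$f_+=2\phi\Lambda,\qquad \Lambda(x)=\int e^{-\mu^2/2}\cosh(\mu x)\,dG(\mu),\qquad 0\le(\log\Lambda)'\le b.$$
Put $D=-f_+'$. Then $|D|\le1/2$ and $D(x)\ge(x-b)f_+(x)$. Also, $D$ is positive and decreasing on $[b+1,\infty)$. Below, $B$ is large and constants do not depend on $B$.

*Step 1: a fixed point.* Let $\omega(x)=D(x\vee B)$. Consider the measurable functions $w$ on $(0,\infty)$ with $|w-D|\le\omega/2$. They form a complete metric space under $\|w-w'\|_\omega=\sup|w-w'|/\omega$. Define
$$(\mathcal Tw)(x)=D(x)+\frac1{\kappa_w}\int_0^Bw(y)\,w(x+y)\,1\{x+y>B\}\,dy,\qquad\kappa_w=\int_0^Bw .$$
For large $B$ we have $|w|\le1$ and
$$\kappa_w\ge f_+(0)-f_+(B)-BD(B)/2\ge f_+(0)/2.$$
Moreover,
$$\int_{x\vee B}^\infty D=f_+(x\vee B)\le\frac{\omega(x)}{B-b}.$$
It follows that $\|\mathcal Tw-D\|_\omega\le C/B$.

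If $\|w-w'\|_\omega=\Delta$, then $|w-w'|\le\Delta D(B)$ on $(0,B]$, $|w-w'|\le\Delta D$ on $(B,\infty)$, and $|\kappa_w-\kappa_{w'}|\le\Delta BD(B)$. The same integral bound therefore gives $\|\mathcal Tw-\mathcal Tw'\|_\omega\le C\Delta/B$. So $\mathcal T$ is a contraction for large $B$. Let $w$ be its fixed point, and write $\kappa=\kappa_w$.

*Step 2: a decomposition of $f_+$.* Put $v(x)=\int_x^Bw$ on $[0,B]$ and $g=w/\kappa$ on $(B,\infty)$. Both functions are zero elsewhere. Clearly $g\ge0$.

On $[b+1,B]$ we have $w\ge D/2$, so $v\ge0$ there. On $[0,b+1]$ we have $v\ge f_+-f_+(B)-BD(B)/2>0$ for large $B$. Thus $v\ge0$ everywhere.

We claim that
$$f_+(x)=v(x)+\int_0^Bv(y)g(x+y)\,dy,\qquad x\ge0. \tag{A.1}$$
With $\Gamma(x)=\int_x^\infty g$, the integral equals $\int_0^Bw(y)\{\Gamma(x)-\Gamma(x+y)\}\,dy$. The right side of (A.1) is therefore absolutely continuous, with derivative
$$-w(x)1\{x<B\}-\kappa g(x)+\int_0^Bw(y)g(x+y)\,dy=-w(x)+\{w(x)-D(x)\}=f_+'(x)$$
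almost everywhere. Both sides vanish at infinity, which proves the claim.

Let $\eta=\int g$, so that $\eta\le Cf_+(B)$. Integrating (A.1) gives $(1+\eta)\int v=1$. It also follows from (A.1) that $v\le f_+$.

*Step 3: a second explanation.* Define
$$\nu(x)=(1+\eta)v(-x),\qquad \tilde G=\frac{\delta_0+g(u)\,du}{1+\eta}.$$
For large $B$, $\tilde G(\{0\})\ge\pi_*$. Under the distribution $\tilde P$ of Lemma 1, the null observations are negative and the nonnull observations are positive. By (A.1), the $|Z_i|$ are iid with density $f_+$, exactly as under $P_G$. Also, $\nu\le2(1+\eta)\Lambda(B)\phi$.

Under $\tilde P$, there are fewer than $\eta m$ nonnulls with probability tending to 1. In that case $R\ge\eta m/(1-\alpha)$ implies $\mathrm{FDP}>\alpha$. Lemma 1 now gives
$$\limsup_mP_G\{R\ge\eta m/(1-\alpha)\}\le2(1+\eta)\Lambda(B)\gamma. \tag{A.2}$$

*Step 4: the choice of $B$.* Fix $s>0$ with $2e^{bs}<3$, and take $B=c_q+s$, which tends to infinity as $q\to0$. Because $\Lambda$ is increasing, $\Lambda(c_q)\le1/q$. Hence $\Lambda(B)\le e^{bs}/q$, and the right side of (A.2) is at most $3\gamma/q$ for small $q$.

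Finally, for small $q$,
$$r(q)\ge\frac s2f_+(c_q+s/2)\ge\frac s2e^{(c_q-b)s/2}f_+(B)\ge\frac\eta{1-\alpha}.$$
This proves (3). ∎

### Proof of Theorem 2

Fix $\pi_0\in[\max(\pi_*,.9),1)$. Put
$$h(x)=\tfrac14e^{-|x|/2},\qquad l(x)=\tfrac12e^{-|x|},\qquad \chi(x)=\pi^{-1/2}e^{-x^2},$$
and let $G_e=\pi_0\delta_0+p\,h(x)dx$. Note that $l-l''=\delta_0$ in the sense of distributions.

For a large constant $M$, the odd function $g=-M^{-1}l'*(G_e-\phi)$ satisfies $|g|\le ph$. Thus $\tilde G=G_e+g(x)dx$ is a probability distribution with null proportion $\pi_0$. Define
$$\zeta=\chi''+M(\chi-\chi'')',\qquad\nu_\pm=\phi\pm\varepsilon\zeta,\qquad G_\pm=G_e\pm\varepsilon\chi''(x)dx.$$
For small $\varepsilon>0$, the $\nu_\pm$ are probability densities and the $G_\pm$ are probability distributions.

The even part of $\tilde G*\zeta$ is
$$G_e*\chi''+Mg*(\chi-\chi'')'=G_e*\chi''-(G_e-\phi)*\chi''=\phi*\chi''.$$
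So the even part of $\tilde G*\nu_\pm$ is $G_\pm*\phi$.

Draw the effects from $\tilde G$. Draw the noise iid from $\nu_+$ or from $\nu_-$, each with probability $1/2$. The resulting distribution belongs to $\mathcal M_m$. Given the choice of sign, the $|Z_i|$ are distributed as under $P_{G_\pm}$.

Let $c_\pm$ be the two oracle thresholds. We have $P_{G_+}(|Z_1|>c)>P_{G_-}(|Z_1|>c)$ for all $c>0$, because $(\phi*\chi)'(c)<0$. Hence $c_+<c_-$. The oracle equation gives $2\bar\Phi(c_\pm)\le\alpha p/\{(1-\alpha)\pi_0\}\le1/9$, so $c_\pm>\sqrt2$.

With $\beta=-\chi'/\bar\Phi$, we have $\nu_\pm(|x|>c)=2\bar\Phi(c)\{1\pm\varepsilon\beta(c)\}$. The FDP of the rule therefore converges to $\alpha\{1\pm\varepsilon\beta(c_\pm)\}$, and
$$\mathrm{FDR}\to\alpha+\tfrac12\alpha\varepsilon\{\beta(c_+)-\beta(c_-)\}.$$
Since $\phi(c)/\bar\Phi(c)\le c+1/c$, we have $(\log\beta)'(c)\le2/c-c<0$ for $c>\sqrt2$. The limit thus exceeds $\alpha$. ∎

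### Proof of Proposition 1

We need a version of Hardy's theorem for a bounded range of frequencies.

**Lemma A.1.** Let $g$ be entire. Suppose that $|g(x+iy)|\le e^{x^2/2}$ everywhere and that $|g(t)|\le A$ for real $|t|\le T$, where $A\ge1$. Then
$$|g(z)|\le A\exp\Big\{\frac{31|z|^2}{3+\log(T/|z|)}\Big\},\qquad0<|z|\le T.$$

*Proof.* By reflection it suffices to treat $z=re^{i\vartheta}$ with $0\le\vartheta\le\pi/2$. Put $s=3+\log(T/r)\ge3$. The functions
$$U(z)=\operatorname{Im}\frac{z^2}{3+\log(T/z)}=r^2\,\frac{s\sin2\vartheta+\vartheta\cos2\vartheta}{s^2+\vartheta^2},\qquad W(z)=\frac{\operatorname{Re}z^3}T$$
are harmonic on
$$\Omega=\{0<r<T,\ 0<\vartheta<\pi/2-2/s\}$$
and continuous on its closure.

We have $U\ge0$ for $\vartheta\le\pi/9$. For $\pi/9\le\vartheta\le\pi/2-2/s$, we have $s\sin2\vartheta+\vartheta\cos2\vartheta\ge8/\pi-\pi/2$, and hence $U\ge3r^2/(4s^2)$. Also, $|W|\le r^2e^{3-s}\le9r^2/s^2$.

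We check that $\log(|g|/A)\le18U+W$ on each part of the boundary of $\Omega$.

- On the real segment, the left side is at most 0 and the right side is at least 0.
- On the arc $r=T$ with $\vartheta\le\pi/9$, we have $W\ge T^2/2\ge x^2/2$.
- On the rest of the arc, $18U+W\ge3T^2/2-T^2\ge x^2/2$.
- On the curve $\vartheta=\pi/2-2/s$, we have $x\le2r/s$, and $18U+W\ge4.5\,r^2/s^2\ge x^2/2$.

By the maximum principle for subharmonic functions, the inequality holds throughout $\Omega$, where $18U+W\le31r^2/s$. In the rest of the quarter disk, $\log|g|\le x^2/2\le2r^2/s^2$. ∎

We may assume that $m$ is so large that $L\le\sqrt T$, because smaller $m$ can be absorbed into the constant. Use hats for characteristic functions of $G$ and $\nu_m$, and define
$$\Psi(z)=e^{z^2/2}\hat\nu_m(z),\qquad\|X\|=E(1_{\mathcal E}|X|).$$
The random function $\Psi$ is entire, and $\Psi(0)=1$. The normal margins give
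$$E|\Psi(x+iy)|\le e^{(x^2-y^2)/2}\,m^{-1}\sum_jEe^{-y\xi_j}=e^{x^2/2}. \tag{A.3}$$
Given $\xi$, the terms of $\psi_m(t)$ are independent, so
$$E|\psi_m(t)-\hat G(t)\hat\nu_m(t)|^2\le1/m. \tag{A.4}$$

For $0\le t\le T$, let $t'$ be the first grid point of Step 1 with $t'\ge t$. Then $E|\hat\nu_m(t)-\hat\nu_m(t')|\le T/N\le e^{-T^2/2}$. Also, $|\hat G|\ge2\pi_*-1$. By (A.4) and the definition of $\mathcal E$,
$$\|\Psi(t)\|\le\frac{2+e^{T^2/2}m^{-1/2}}{2\pi_*-1}+1\le A,\qquad|t|\le T, \tag{A.5}$$
where $A=3/(2\pi_*-1)+1$. Negative $t$ are covered by conjugation.

Fix $z_0$ with $|z_0|\le L$. Choose a random variable $Y$ with $|Y|\le1_{\mathcal E}$ and $Y\Psi(z_0)=1_{\mathcal E}|\Psi(z_0)|$. The function $g(z)=E\{Y\Psi(z)\}$ is entire, and by (A.3) and (A.5) it satisfies the hypotheses of Lemma A.1. Since $\log(T/L)\ge\frac12\log T=L^2/8$, we obtain $\|\Psi(z_0)\|\le C$.

Write $\Psi(z)=\sum_ja_jz^j$. Cauchy's formula now gives
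$$\|a_j\|\le CL^{-j}. \tag{A.6}$$
For each fixed $n\ge1$, the polynomial $\Psi_n(t)=\sum_{j<n}a_jt^j$ satisfies
$$\|\Psi(t)-\Psi_n(t)\|\le C_n(|t|/L)^n,\qquad|t|\le T. \tag{A.7}$$
For $|t|\le L/2$ this follows by summing (A.6). For larger $|t|$, bound $\Psi$ by (A.5) and $\Psi_n$ by (A.6).

Esseen's smoothing inequality (Feller 1971, sec. XVI.3) gives
$$\|\nu_m-\Phi\|_\infty\le\frac1\pi\int_{-T}^Te^{-t^2/2}\,\frac{|\Psi(t)-1|}{|t|}\,dt+\frac CT .$$
Multiply by $1_{\mathcal E}$, take expectations, and apply (A.7) with $n=1$. ∎

### Proof of Theorem 3

We first show that $\hat\pi_0$ is nearly conservative on $\mathcal E$. Write the integral in Step 2 as $I+\Delta$, where
$$I=\int_{-\infty}^\infty\delta k(\delta t)\hat G(t)\Psi_{2d}(t)\,dt.$$
Apply (A.4) and (A.7) for $|t|\le T$, and (A.6) for $|t|>T$. This gives
$$\|\Delta\|\le Ce^{T^2/2}m^{-1/2}+C(\delta L)^{-2d}\le C/L.$$
The last step uses (4), which says that $(\delta L)^{2d}\ge L$.

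By the definition of $k$,
$$I=\int\Big\{K(\mu/\delta)+\sum_{j=1}^{2d-1}a_j(i\delta)^{-j}K^{(j)}(\mu/\delta)\Big\}\,dG(\mu).$$
For $1\le j<2d$ we have $K^{(j)}(0)=0$ and $|K^{(j)}|\le C_dK$. Put $Y=C_d\sum_{j=1}^{2d-1}|a_j|\delta^{-j}$. If $Y\le1$, then the integrand has nonnegative real part everywhere and equals 1 at $\mu=0$. In that case $\operatorname{Re}I\ge\pi_0$, and so $\hat\pi_0\ge\pi_0-|\Delta|$. By (A.6), $\|Y\|\le C/(\delta L)$.

Next let $V(A)=m^{-1}\#\{i:\mu_i=0,\ Z_i\in A\}$. Then
$$V(A)-\pi_0\nu_m(A)=m^{-1}\sum_i(1\{\mu_i=0\}-\pi_0)1\{\xi_i\in A\}.$$
Condition on $\xi$, order the terms by $\xi_i$, and apply Doob's inequality to the partial sums. The supremum $\Delta'$ of $|V(A)-\pi_0\nu_m(A)|$ over two-tailed $A$ then satisfies $E\Delta'\le Cm^{-1/2}$.

On the event $\{Y\le1\}$, every two-tailed set satisfies
$$V(A)\le\hat\pi_0\Phi(A)+|\Delta|+2\|\nu_m-\Phi\|_\infty+\Delta'.$$
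By (5), $\mathrm{FDP}>\alpha$ can occur only if $\mathcal E$ holds and either $Y>1$ or the last three terms sum to more than $\delta$. By Markov's inequality and Proposition 1, this has probability at most $C/(\delta L)$. ∎

### Proof of Theorem 4

By (A.4) and weak dependence, there is $c'>0$ such that
$$E|\psi_m(t)-\hat G(t)e^{-t^2/2}|^2\le Cm^{-c'}\quad\text{for all }t.$$
Conditioning on $\xi$ in the same way gives $E|F_m(A)-F(A)|^2\le Cm^{-c'}$ for every nonrandom $A$. Both $N$ and $e^{T^2}$ are $m^{o(1)}$, so a union bound gives $P(\mathcal E)\to1$.

The truncation error in Step 2 is at most $\int_{|u|>\delta T}|k|\le C/(\delta T)=o(\delta)$. Therefore,
$$\hat\pi_0=\pi_0+b_m+o_P(\delta),\qquad b_m=\int_{\mu\ne0}K(\mu/\delta)\,dG(\mu).$$
By dominated convergence, $b_m\to0$. Under the condition in (b), integration by parts gives $b_m\le M\delta\int_0^\infty K$.

Write $\lambda=\lambda_{OR}$. For $(\alpha+\lambda)/2\le\lambda'\le\lambda$,
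$$\alpha F(A_{\lambda'})-\pi_0\Phi(A_{\lambda'})=\int_{A_{OR}\setminus A_{\lambda'}}(\mathrm{Lfdr}-\alpha)\,dF\ge\frac{\lambda-\alpha}2F(A_{OR}\setminus A_{\lambda'}).$$
By continuity, for large $m$ we can choose $\lambda'$ so that the right side equals $b_m+2\delta$. Then $A_{\lambda'}$ satisfies (5) with probability tending to 1. The maximality of $\hat A$ gives
$$R/m\ge r_{OR}-C(b_m+\delta)$$
with probability tending to 1. By Theorem 3, $N_{11}\ge(1-\alpha)R$ with probability tending to 1. This proves (b).

For (a), note that $F_m\to F$ uniformly over intervals, in probability. Hence $F(\hat A)\ge r_{OR}-o_P(1)$, and (5) gives $\pi_0\Phi(\hat A)\le\alpha F(\hat A)+o_P(1)$. It follows that
$$\int_{\hat A\triangle A_{OR}}|\mathrm{Lfdr}-\lambda|\,dF=\pi_0\Phi(\hat A)-\lambda F(\hat A)+(\lambda-\alpha)r_{OR}\le o_P(1).$$
Since $F(\mathrm{Lfdr}=\lambda)=0$, we get $F(\hat A\triangle A_{OR})\to0$ in probability. This set is a union of at most two intervals, so the same holds with $F_m$ in place of $F$. ∎

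### Proof of Theorem 5

The construction uses a signed kernel whose convolution with $\phi$ stays within a constant multiple of $\phi$ over the whole range that the sample can reach. Put $s_0=1+\log(6\log m)$, so that $s_0\sim\log\log m$.

**Lemma A.2.** For large $m$ there is a real function $\sigma$ with $\int\sigma=1$ and $|\sigma(u)|\le C\sqrt{s_0}\,e^{-u^2/2}$ such that $\tau=(\sigma*\phi)/\phi$ satisfies
$$|\tau(x)|\le C,\qquad|\tau(x)-1|\le C(1+x^2)/s_0,\qquad\text{for }x^2\le8\log m.$$

*Proof.* For complex $a$, put $w=-ia-s_0$ and $J(a)=\exp(-w-e^{-w})$. If $a=r+is$ with $|r|\le1$, then $\cos r\ge1/2$, and so
$$|J(a)|\le j(s)=\exp(s_0-s-e^{s_0-s}/2).$$
Direct calculation gives
$$\int_1^\infty j\le2,\qquad\int_1^\infty\sqrt s\,j(s)\,ds\le C\sqrt{s_0},\qquad\int_1^\infty\frac{j(s)}s\,ds\le\frac C{s_0},\qquad j(1)=\frac{6\log m}{m^3}.$$
Because $J$ is the derivative of $\exp(-e^{-w})$ with respect to $w$,
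$$\int_1^\infty J(r+is)\,ds=1+O(m^{-3}),\qquad|r|\le1. \tag{A.8}$$

Using principal square roots, define
$$\sigma_0(u)=\operatorname{Re}\int_1^\infty\sqrt{a/2\pi}\;e^{-au^2/2}J(a)\,ds,\qquad a=1+is.$$
Then $|\sigma_0(u)|\le C\sqrt{s_0}\,e^{-u^2/2}$, and $\int\sigma_0=1+O(m^{-3})$ by (A.8). A Gaussian integral gives
$$\frac{(\sigma_0*\phi)(x)}{\phi(x)}=\operatorname{Re}\int_1^\infty Q(a)J(a)\,ds,\qquad Q(a)=\frac{\sqrt a}{\sqrt{1+a}}\exp\frac{x^2}{2(1+a)}.$$

The product $QJ$ is analytic in the upper half-plane. It tends to 0 as $s\to\infty$, uniformly in $|r|\le1$. We may therefore replace the path by the segment from $1+i$ to $-1+i$, followed by the half-line $a=-1+is$, $s\ge1$.

On the segment, $\operatorname{Re}\{1/(1+a)\}\le1/2$. Hence $|Q|\le Ce^{x^2/4}\le Cm^2$, and the segment contributes $O(m^{-1}\log m)$.

On the half-line, $Q=(1+i/s)^{1/2}e^{-ix^2/(2s)}$. Hence $|Q|\le2$ and $|Q-1|\le C(1+x^2)/s$.

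These bounds and (A.8) prove the lemma with $\sigma=\sigma_0/\int\sigma_0$. ∎

*Step 1: a second explanation.* Let $\kappa$ be a Lipschitz constant of $\log h$. Put $\varepsilon=c_0/\sqrt{s_0}$, where $c_0>0$ is a small constant. Both $\int|\varepsilon\sigma|e^{\kappa|u|}du$ and $\sup_u|\varepsilon\sigma(u)|e^{\kappa|u|}$ are at most $Cc_0$. So the series of convolution powers
$$\rho=\sum_{n\ge1}(-\varepsilon\sigma)^{*n}$$
converges in both of these norms, and both norms of $\rho$ are at most $2Cc_0$.

We have $h(x-u)\le e^{\kappa|u|}h(x)$ and $e^{-\kappa|x|}\le h(x)/h(0)$. Thus $|G*\rho|\le ph$ if $c_0$ is small enough. Because $\delta_0+\rho$ is the convolution inverse of $\delta_0+\varepsilon\sigma$, the measure
$$\tilde G=(1+\varepsilon)\,G*(\delta_0+\rho)$$
is a probability distribution, with null proportion $\tilde\pi_0=(1+\varepsilon)\pi_0$. It satisfies
$$\tilde G*\nu_0=f,\qquad\text{where }\nu_0=\frac{\phi\,(1+\varepsilon\tau)}{1+\varepsilon}.$$

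Let $\nu$ be $\nu_0$ restricted to $\{x^2\le8\log m\}$ and renormalized. By Lemma A.2, for large $m$ it is a probability density with $\nu\le(1+C\varepsilon)\phi$. Since $|\varepsilon\sigma*\phi|\le Ce^{-x^2/4}$, we also have $\|\nu-\nu_0\|_1=O(m^{-2})$. Hence $\tilde f=\tilde G*\nu$ satisfies $\|\tilde f-f\|_1=O(m^{-2})$.

Let $\tilde P$ be as in Lemma 1. The distributions of $Z$ under $\tilde P$ and $P_G$ differ by $O(1/m)$ in total variation. Lemma 1 applies with $\varrho\to1$, so a $\gamma$-valid rule has
$$\tilde P(\mathrm{FDP}>\alpha)\le\gamma+o(1). \tag{A.9}$$

*Step 2: the second explanation has more false discoveries.* Write $\ell=\pi_0\phi/f$ and $\tilde\ell=\tilde\pi_0\nu/\tilde f$. By Lemma A.2,
$$\int|\tilde\ell-(1+\varepsilon)\ell|\,\tilde f\le\varepsilon\int_{x^2\le8\log m}|\tau-1|\,\phi+O(m^{-2})=o(\varepsilon).$$
Let $S$ be the set of rejected indices. Under $\tilde P$, given $Z$ and any randomization, the null indicators are independent with means $\tilde\ell(Z_i)$. Therefore,
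$$N_{10}=(1+\varepsilon)\sum_{i\in S}\ell(Z_i)+o_P(\varepsilon m).$$
Put $\eta=\alpha r_{OR}/8$. By (A.9), the event
$$\sum_{i\in S}\ell(Z_i)\le\frac{\alpha R}{1+\varepsilon}+\eta\varepsilon m \tag{A.10}$$
has $\tilde P$-probability at least $1-\gamma-o(1)$. It involves only $Z$ and the randomization, so the same bound holds under $P_G$.

*Step 3: the loss of power.* Write $\lambda=\lambda_{OR}$. Under $P_G$,
$$\sum_{i\in S}\{\lambda-\ell(Z_i)\}\le\sum_{i=1}^m\{\lambda-\ell(Z_i)\}_+=m(\lambda-\alpha)r_{OR}+O_P(\sqrt m). \tag{A.11}$$
Combining (A.10) and (A.11), with probability at least $1-\gamma-o(1)$,
$$\Big(\lambda-\frac\alpha{1+\varepsilon}\Big)\frac Rm\le(\lambda-\alpha)r_{OR}+2\eta\varepsilon.$$
This implies that $R/m\le r_{OR}-\alpha r_{OR}\varepsilon/4$.

Finally, under $P_G$,
$$N_{11}=(1-\lambda)R+\sum_{i\in S}\{\lambda-\ell(Z_i)\}+O_P(\sqrt m).$$
Applying (A.11) once more, we find that
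$$N_{11}/m\le(1-\alpha)r_{OR}-(1-\lambda)\alpha r_{OR}\,\varepsilon/5$$
with probability at least $1-\gamma-o(1)$. Since $\varepsilon\sim c_0(\log\log m)^{-1/2}$, the theorem follows. ∎

## REFERENCES

Benjamini, Y., and Hochberg, Y. (1995), "Controlling the False Discovery Rate: A Practical and Powerful Approach to Multiple Testing," *Journal of the Royal Statistical Society*, Ser. B, 57, 289–300.

Benjamini, Y., and Yekutieli, D. (2001), "The Control of the False Discovery Rate in Multiple Testing Under Dependency," *The Annals of Statistics*, 29, 1165–1188.

Cai, T. T., and Jin, J. (2010), "Optimal Rates of Convergence for Estimating the Null Density and Proportion of Nonnull Effects in Large-Scale Multiple Testing," *The Annals of Statistics*, 38, 100–145.

Dobriban, E. (2026), "The Benjamini–Hochberg Procedure Can Fail to Control the FDR for Correlated Two-Sided Gaussian Tests," arXiv:2607.12208.

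Efron, B. (2007), "Correlation and Large-Scale Simultaneous Significance Testing," *Journal of the American Statistical Association*, 102, 93–103.

Fan, J., Han, X., and Gu, W. (2012), "Estimating False Discovery Proportion Under Arbitrary Covariance Dependence," *Journal of the American Statistical Association*, 107, 1019–1035.

Feller, W. (1971), *An Introduction to Probability Theory and Its Applications*, Vol. II (2nd ed.), New York: Wiley.

Genovese, C., and Wasserman, L. (2002), "Operating Characteristics and Extensions of the False Discovery Rate Procedure," *Journal of the Royal Statistical Society*, Ser. B, 64, 499–517.

Guo, W., and Rao, M. B. (2008), "On Control of the False Discovery Rate Under No Assumption of Dependency," *Journal of Statistical Planning and Inference*, 138, 3176–3188.

Hardy, G. H. (1933), "A Theorem Concerning Fourier Transforms," *Journal of the London Mathematical Society*, 8, 227–231.

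Jin, J., and Cai, T. T. (2007), "Estimating the Null and the Proportion of Nonnull Effects in Large-Scale Multiple Comparisons," *Journal of the American Statistical Association*, 102, 495–506.

Lehmann, E. L., and Romano, J. P. (2005), "Generalizations of the Familywise Error Rate," *The Annals of Statistics*, 33, 1138–1154.

Lei, L. (2026), "How Much Can Gaussian Dependence Inflate the Benjamini–Hochberg Procedure's FDR?" arXiv:2607.14812.

Nie, Y., and Wu, Y. (2023), "Large-Scale Multiple Testing: Fundamental Limits of False Discovery Rate Control and Compound Oracle," arXiv:2302.06809.

Schwartzman, A. (2010), Comment on "Correlated z-Values and the Accuracy of Large-Scale Statistical Estimates," by B. Efron, *Journal of the American Statistical Association*, 105, 1059–1063.

Storey, J., Taylor, J., and Siegmund, D. (2004), "Strong Control, Conservative Point Estimation and Simultaneous Conservative Consistency of False Discovery Rates: A Unified Approach," *Journal of the Royal Statistical Society*, Ser. B, 66, 187–205.

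Sun, L. (2026), "Why the Benjamini–Hochberg Procedure Tolerates Correlated Noise, and When It Does Not," arXiv:2611.35461.

Sun, L., and Stephens, M. (2018), "Solving the Empirical Bayes Normal Means Problem With Correlated Noise," arXiv:1812.07488.

Sun, W., and Cai, T. T. (2007), "Oracle and Adaptive Compound Decision Rules for False Discovery Rate Control," *Journal of the American Statistical Association*, 102, 901–912.

Wang, R., and Ramdas, A. (2022), "False Discovery Rate Control With E-Values," *Journal of the Royal Statistical Society*, Ser. B, 84, 822–852.

Wei, Z. (2026), "Uniform FDR Consistency of the Benjamini–Hochberg Procedure Under Gaussian Dependence," arXiv:2611.40273.

Xie, J., Cai, T. T., Maris, J., and Li, H. (2011), "Optimal False Discovery Rate Control for Dependent Data," *Statistics and Its Interface*, 4, 417–430.

Xu, Z., Solari, A., Fischer, L., de Heide, R., Ramdas, A., and Goeman, J. (2025), "Bringing Closure to False Discovery Rate Control: A General Principle for Multiple Testing," arXiv:2509.02517.
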